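# Sharp Limits of Radial Repulsion on the $n$-Sphere with Star-shaped Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback law of Sawant and Tayebi stabilizes a point of the $n$-sphere almost globally among star-shaped constraints, provided that the shadows they cast toward the target are separated. We determine how many disjoint constraints the law tolerates when this hypothesis is dropped and the avoidance layer may be taken thin. The answer depends on $n$ and on the angles, seen from the target, between the points of a constraint and its kernel point. Let $n\ge3$. If these angles are acute, then $n-1$ constraints never destroy almost global stability, $n$ constraints can trap almost half of the sphere but no more than half, and $n+1$ can trap almost all of it. If the angles may exceed $\pi/2$ by any fixed amount, then two constraints are harmless and three can trap almost all of the sphere. On the $2$-sphere the threshold is a total angle of $2\pi$. The trapping examples defeat every admissible tuning and every choice of kernel points.

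## I. Introduction

Pointing directions and unit quaternions take values on spheres, and their motion is often restricted by forbidden regions. In [3], conic regions are handled by a stereographic reduction to navigation among balls. In [4], navigation functions are built for Euclidean star-shaped obstacles whose shapes are fully known. A lighter approach attracts the state to the target and deflects it using one reference point per obstacle. This is done in [5] for ellipsoids, and in [6] for star-shaped obstacles with known boundary normals. In [1], Sawant and Tayebi give such a law on $\mathbb S^n$ that needs only a kernel point of each constraint and the distance to that constraint.

The convergence theorem of [1] requires more than disjointness. A separation hypothesis is imposed to exclude closed trajectories, and it is retained in the second-order extension [2]. A similar hypothesis is used for a hybrid law in [7], where it is noted that convergence can fail without it. Cycling around obstacles that surround the target is also raised as a concern in [5]. To our knowledge, neither the number of constraints needed for a failure nor the possible size of a failure has been determined.

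We answer both questions for the law of [1]. Our contributions are the following.

1. *A threshold equal to the dimension:* For $n\ge3$ and acute viewing angles, the least number of constraints that can defeat the law is exactly $n$. The worst-case measure of the failure set is $0$, $1/2$ and $1$ for $n-1$, $n$ and $n+1$ constraints.
2. *A transition at the right angle:* Once any fixed obtuse angle is allowed, the least number drops to three for every $n\ge3$, and the worst-case measure is $1$.
3. *The $2$-sphere:* With a thin avoidance layer, the law converges almost globally whenever the viewing angles sum to less than $2\pi$. The constant is optimal.

The examples apply to all safe laws that add a local repulsion from the kernel points to the attraction of the target. They do not rule out feedback laws of other forms, such as those of [4]–[6].

Sections II and III fix the notation and state the main result. Section IV gives the convergence theorems, and Section V the matching examples. Section VI treats attitude control. Proofs are collected in the Appendix.

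## II. Notations and Preliminaries

Throughout, $n\ge2$, $\mu$ is the uniform probability measure on $\mathbb S^n$, and $x_d\in\mathbb S^n$ is the target. We write $P(x)=I-xx^\top$ and $P_d=P(x_d)$. The set of nonnegative combinations of given vectors is $\operatorname{cone}(\cdot)$. The shortest geodesic between non-antipodal points $a,b$ is $\mathcal G(a,b)=\mathbb S^n\cap\operatorname{cone}(a,b)$.

**Neighborhoods:** For compact $\mathcal A\subset\mathbb S^n$, the interior is $\mathcal A^\circ$, and $\mathcal B_r(\mathcal A)$ is the closed neighborhood of angular radius $r$. As in [1], $d_s(x,\mathcal A)=\min_{a\in\mathcal A}(1-x^\top a)$ and $\mathcal D_\epsilon(\mathcal A)=\{x: d_s(x,\mathcal A)\le\epsilon\}$.

**Star-shaped sets:** A compact set $\mathcal A$ is star-shaped about $g\in\mathcal A$ if $-g\notin\mathcal A$ and $\mathcal G(g,x)\subset\mathcal A$ for all $x\in\mathcal A$. Such a $g$ is a *kernel point*. The set is *convex* if it lies in an open hemisphere and all its points are kernel points.

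**Viewing angle:** For $g\ne\pm x_d$ and compact $\mathcal A$ with $\pm x_d\notin\mathcal A$, let
$$\theta(\mathcal A,g)=\max_{x\in\mathcal A}\angle(P_dx,P_dg).$$
This is the largest angle at $x_d$ between the geodesic to $g$ and a geodesic to $\mathcal A$. If $\mathcal A$ contains $-x_d$ but not $x_d$, set $\theta(\mathcal A,g)=\pi$. In both cases $\theta(\mathcal B_r(\mathcal A),g)\to\theta(\mathcal A,g)$ as $r\to0$.

**Lemma 1.** Let $\mathcal A$ be star-shaped about $g\neq -x_d$, with $x_d\notin\mathcal A$.

1. $\mathcal A\cap\mathcal G(x_d,-g)=\emptyset$.
2. If $-x_d\notin\mathcal A$, then $\theta(\mathcal A,g)<\pi$.
3. If $\mathcal A$ lies in a closed cap centered at $g$ that avoids $\pm x_d$, then $\theta(\mathcal A,g)<\pi/2$.

*Proof.* See Appendix A.

## III. Problem Formulation

A *configuration* consists of the target, pairwise disjoint star-shaped sets $\mathcal U_1,\dots,\mathcal U_m$ not containing it, and kernel points $g_i\in\mathcal U_i^\circ\setminus\{-x_d\}$. Put $\mathcal U=\bigcup_i\mathcal U_i$, $\mathcal M_0=\mathbb S^n\setminus\mathcal U^\circ$ and $\theta_i=\theta(\mathcal U_i,g_i)$. The closed-loop system is
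$$\dot x=P(x)u(x),\qquad u(x)=a(x)\,x_d-\sum_{i=1}^m b_i(x)\,g_i. \tag{1}$$

We call $u$ a *radial law* if $a,b_i\ge0$ are Lipschitz on $\mathbb S^n$, $a+\sum_ib_i>0$, and each $b_i$ vanishes outside a compact *influence region* $D_i$ with $x_d\notin D_i$. Near $x_d$, such a law moves the state along geodesics to $x_d$, so $x_d$ is asymptotically stable.

The law of [1] corresponds to
$$a=k_1\min\Big\{1,\frac{d_s(x,\mathcal U)}{\epsilon}\Big\},\qquad b_i=\frac{k_1}{\kappa}\max\Big\{0,1-\frac{d_s(x,\mathcal U_i)}{\epsilon}\Big\}. \tag{2}$$
A *tuning* consists of gains $k_1,\kappa>0$ and a width $\epsilon>0$. It is *admissible* if the sets $D_i=\mathcal D_\epsilon(\mathcal U_i)$ are pairwise disjoint and avoid $x_d$. All tunings allowed in [1] are admissible. Safety was proved in [1, Lemma 4], and we include a short argument for completeness.

**Lemma 2.** For every admissible tuning, $\mathcal M_0$ is forward invariant under (1)–(2).

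*Proof.* See Appendix A.

The *failure set* $\mathcal F$ consists of the initial conditions in $\mathcal M_0$ whose solutions do not converge to $x_d$. The target is almost globally asymptotically stable (AGAS) if $\mu(\mathcal F)=0$.

When $-x_d\notin D_i$, let the shadow $\mathcal R_i$ be the set of points outside $\mathcal U_i^\circ$ that lie on a geodesic from $D_i$ to $x_d$ and are no closer to $x_d$ than $D_i$ is. A variant is used in [1] when $-x_d\in D_i$. Theorem 2 of [1] gives AGAS for large $\kappa$ under the *separation hypothesis* that the $\mathcal R_i$ are pairwise disjoint.

We drop this hypothesis. For $\theta\in(0,\pi]$, define the worst-case loss of the best-tuned law by
$$\Phi(n,m,\theta)=\sup_{\text{configurations}}\ \inf_{\text{admissible tunings}}\mu(\mathcal F).$$
The supremum is over configurations on $\mathbb S^n$ with at most $m$ constraints and $\theta_i<\theta$ for all $i$.

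**Theorem 1.** The following statements hold.

1. If $n\ge3$ and $\theta\le\pi/2$, then $\Phi(n,m,\theta)=0$ if and only if $m\le n-1$. Moreover,
$$\Phi(n,m,\pi/2)=\begin{cases}0,&m\le n-1,\\ 1/2,&m=n,\\ 1,&m\ge n+1.\end{cases}$$
2. If $n\ge3$ and $\theta>\pi/2$, then $\Phi(n,m,\theta)$ equals $0$ for $m\le2$ and $1$ for $m\ge3$.
3. $\Phi(2,m,\theta)$ equals $0$ if $m\theta\le2\pi$, and $1$ otherwise.

Whenever the value is $0$, each configuration in the class has an AGAS target for all gains and all sufficiently small $\epsilon$.

*Proof.* See Appendix J.

## IV. Convergence without the Separation Hypothesis

### A. A lift with constant directions

Given a solution of (1), let $\dot\rho=\rho\,x^\top u(x)$ with $\rho(0)=1$, and put $y=\rho x$. Then $\dot y=\rho u(x)$, so
$$y(t)=x(0)+A(t)\,x_d-\sum_iB_i(t)\,g_i,\qquad A=\int_0^t\rho a,\quad B_i=\int_0^t\rho b_i. \tag{3}$$
The functions $A$ and $B_i$ are nondecreasing. The shapes of the constraints decide only when each of the $m+1$ fixed directions is used. Equation (3) has the form of a fluid path with oblique reflection, familiar from queueing theory [8].

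**Lemma 3.** For every radial law, the following hold.

1. If $A+\sum_iB_i$ is bounded, then $y(t)\to0$.
2. Suppose that $b_i(x(t))\equiv0$ for $i\notin J$, that $x_d$ and the $g_i$, $i\in J$, are linearly independent, and that $x(0)$ is outside their span. Then the $\omega$-limit set of $x$ lies in $\operatorname{cone}(x_d,-g_i:i\in J)$.
3. For a proper subspace $H\subset\mathbb R^{n+1}$, the initial conditions whose solutions stay in $H$ on some time interval of positive length form a null set.

*Proof.* See Appendix B.

### B. Acute viewing angles

**Theorem 2.** Consider a radial law with $\theta(D_i,g_i)<\pi/2$ for all $i$. The regions $D_i$ may overlap.

1. Every solution that does not converge to $x_d$ lies entirely in the spherical polytope
$$\Pi=\mathbb S^n\cap\operatorname{cone}(-x_d,g_1,\dots,g_m).$$
2. Let $J$ index the regions that a solution visits at arbitrarily large times. For almost every initial condition, either $x(t)\to x_d$, or $x_d$ and the $g_i$, $i\in J$, span $\mathbb R^{n+1}$. In the latter case $|J|\ge n$.

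*Proof.* See Appendix C.

This also gives a criterion for any number of constraints. The *shadow graph* has an arc $i\to j$, for $i\ne j$, if some geodesic from a point of $D_i$ to $x_d$ meets $D_j$.

**Corollary 1.** Take an admissible tuning of (2) with $\theta(D_i,g_i)<\pi/2$ for all $i$. If every strongly connected component of the shadow graph has at most $n-1$ vertices, then $x_d$ is AGAS.

*Proof.* See Appendix C.

**Remark 1.** In this acute setting, the separation hypothesis forces every component to be a single vertex. Indeed, if $i\to j$, the first point of $D_j$ on the connecting geodesic lies in $\mathcal R_j$. It is therefore outside $\mathcal R_i$, so $D_j$ is strictly closer to $x_d$ than $D_i$ is. Corollary 1 raises the permitted size from $1$ to $n-1$. For $n\ge3$, Theorem 4 below shows that size $n$ cannot be permitted.

### C. Unrestricted viewing angles

**Theorem 3.** Suppose that $m\le2$, or that $n=2$ and $\sum_i\theta_i<2\pi$. Then $x_d$ is AGAS under (1)–(2) for all gains and all sufficiently small $\epsilon$.

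*Proof.* See Appendix D.

## V. Trapping Configurations

**Theorem 4.** Let $\gamma>0$ and $\theta\in(0,\pi]$. In each case below, there are a configuration of $m$ constraints with all $\theta_i<\theta$ and a compact set $\mathcal O\subset\mathcal M_0$ such that $\mathcal O\subset\mathcal F$ for every admissible tuning.

| Case | Dimension | Constraints | Angle | $\mu(\mathcal O)$ |
|---|---|---|---|---|
| 1 | $n\ge3$ | $m=n$ | any $\theta$ | $>0$ |
| 2 | $n\ge3$ | $m=n$ | $\theta=\pi/2$ | $>1/2-\gamma$ |
| 3 | $n\ge3$ | $m=n+1$ | $\theta=\pi/2$ | $>1-\gamma$ |
| 4 | $n\ge3$ | $m=3$ | $\theta>\pi/2$ | $>1-\gamma$ |
| 5 | $n=2$ | $m>2\pi/\theta$ | any $\theta$ | $>1-\gamma$ |

Each constraint has only one kernel point. The inclusion $\mathcal O\subset\mathcal F$ also holds for every radial law that keeps $\mathcal M_0$ forward invariant and has $D_i\subset\mathcal D_\epsilon(\mathcal U_i)$ for some admissible $\epsilon$.

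*Proof.* See Appendix H.

The critical numbers are also attained by convex constraints, for particular kernel points and thin layers.

**Theorem 5.** In Cases 1, 4 and 5, there is a configuration of $m$ convex constraints with all $\theta_i<\theta$ such that $\mu(\mathcal F)>0$ for all gains and all sufficiently small $\epsilon$. In Case 1, the constraints can be placed in any prescribed nonempty open subset of $\mathbb S^n$.

*Proof.* See Appendix I.

For $n\ge3$, we build a trap in a Euclidean model, transfer it to the sphere, and then thicken it.

### A. A trap in $\mathbb R^k$

Fix integers $M\ge k\ge3$ and put $\eta=1/(5k)$. Indices are taken modulo $k$, and $[j]\in\{0,\dots,k-1\}$ is the residue of $j$. The *ring wall* of type $i$ is
$$W_i=\{\xi\in\mathbb R^k:\ \xi_{i+1}=1,\ \ \xi_i\ge0,\ \ \tfrac32\le\xi_j\le k\ \text{ for } j\ne i,i+1\}.$$
For $s\ne i$ and $l\in\{1,\dots,M\}$, the *funnel walls* of type $i$ are
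$$W_{i,s,l}=\{\xi:\ \xi_s=\lambda_{i,s,l},\ \ \xi_i-\xi_s\ge\max\{l,[i-s]\},\ \ \tfrac34\le\xi_j-\xi_s\le l+k\ \text{ for } j\ne i,s\}.$$
The levels $\lambda_{i,s,l}\in[\frac13,\frac25]$ are distinct, and walls with larger $l$ have smaller levels.

All these walls are pairwise disjoint. A common point of $W_i$ and $W_j$, $i\neq j$, would force $j=i+1$ and $i=j+1$, which is impossible for $k\ge3$. On a funnel wall, the smallest coordinate equals its level and no coordinate equals $1$.

Each wall of type $i$ is swept out from a compact *base* by increasing $\xi_i$, and its points satisfy
$$\xi_i\ge\xi_j-k\quad\text{for all } j. \tag{4}$$

A wall is *active* at $\xi$ if it is within distance $\eta$ of $\xi$ in the maximum norm. Given a family of walls, a *compatible path* is a path that touches none of them and satisfies
$$\dot\xi_i=\alpha-\beta_i, \tag{5}$$
where $\alpha,\beta_i\ge0$ are continuous functions of time and $\beta_i=0$ unless a wall of type $i$ is active.

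The ring walls reset the coordinates one after another, much as in the switched server systems of [9] and the spiralling fluid paths discussed in [8]. The funnel walls put the coordinates in the order that the ring requires.

**Lemma 4.** Compatible paths obey the following bounds.

1. With the ring walls only, suppose that $\xi_1(0)\in(\frac14,\frac12)$ and $|\xi_{j+1}(0)-\xi_j(0)-1|<2\eta$ for $1\le j<k$. Then $\|\xi(t)\|_\infty\le k+1$.
2. With all the walls, suppose that for some $s$ one has $\xi_s(0)<0$ and $k<\xi_j(0)-\xi_s(0)<M$ for all $j\ne s$. Then $\|\xi(t)\|_\infty\le\max\{\|\xi(0)\|_\infty,M+1\}$.

*Proof.* See Appendix E.

### B. Transfer to the sphere

A *skeleton* is a family of pairwise disjoint compact sets $K_i$ avoiding $\pm x_d$, with $K_i$ star-shaped about $g_i$, such that $\mathcal G(g_1,x_d)$ misses $K_i$ for $i\ne1$. Put $K_1^*=K_1\cup\mathcal G(g_1,x_d)$ and $K_i^*=K_i$ otherwise.

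The skeleton *traps* a compact set $\mathcal O$, disjoint from all $K_i^*$, if there is $r>0$ with the following property. Under every radial law with $D_i\subset\mathcal B_r(K_i^*)$, no solution that starts in $\mathcal O$ and avoids all $K_i$ converges to $x_d$.

Let $3\le k\le n$, and let $x_d,g_1,\dots,g_k$ be linearly independent. Put $\hat g_j=g_j/\|P_dg_j\|$ and $e_j=P_d\hat g_j$. For a fixed $R\ge0$, write
$$y=c_0x_d-\sum_{j=1}^kc_j\hat g_j+v,\qquad p_j=c_j+R\|v\|\quad(0\le j\le k), \tag{6}$$
where $v$ is orthogonal to $x_d,g_1,\dots,g_k$.

Choose a sign $\sigma$, with $\sigma=-1$ allowed only if $k=n$, in which case $v=0$. For parameters $h,L,V>0$, define
$$\Omega_\sigma=\{x\in\mathbb S^n:\sigma p_j>0,\ 0\le j\le k\},\qquad \xi_j=-\frac{\sigma\log(p_j/p_0)+L}{h}. \tag{7}$$
The map $x\mapsto(\xi,v/p_0)$ is a homeomorphism from $\Omega_\sigma$ onto $\mathbb R^k\times\mathbb R^{n-k}$.

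Take either family of walls in Lemma 4. Let $X_i$ be the compact set of $x\in\Omega_\sigma$ for which $\|v/p_0\|\le V$ and $\xi$ lies in a base of type $i$. Set
$$K_i=\bigcup_{x\in X_i}\mathcal G(g_i,x). \tag{8}$$
Let $\mathcal I$ be the set of $x\in\Omega_\sigma$ for which $\|v/p_0\|<V$ and $\xi$ satisfies the corresponding initial condition in Lemma 4.

**Lemma 5.** The sets (8) have the following properties.

1. They form a skeleton. On $K_i\setminus\{g_i\}$ one has $\sigma p_0>0$. If $\sigma=-1$, then $K_i\setminus\{g_i\}\subset\Omega_-$.
2. This skeleton traps every compact subset of $\mathcal I$. So does any skeleton obtained from it by enlarging, adding or renumbering sets, provided that the starred sets acquire no new points in $\Omega_\sigma$.

*Proof.* See Appendix F.

### C. From skeletons to constraints

**Lemma 6.** Let a skeleton with all $\theta(K_i,g_i)<\theta$ trap $\mathcal O$.

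1. There is a configuration with the same points $g_i$ and all $\theta_i<\theta$, in which $g_i$ is the only kernel point of $\mathcal U_i$, with the following property. One has $\mathcal O\subset\mathcal F$ for every radial law that keeps $\mathcal M_0$ forward invariant and has $D_i\subset\mathcal D_\epsilon(\mathcal U_i)$ for some admissible $\epsilon$.
2. If the $K_i$ are convex, there are convex constraints arbitrarily close to them, with all $\theta_i<\theta$, such that $\mathcal O\subset\mathcal F$ under (2) for all gains and all sufficiently small $\epsilon$.

*Proof.* See Appendix G.

**Remark 2.** The failures in the acute examples are not caused by spurious stable equilibria. For small $\epsilon$, Theorem 2 shows that almost every trapped solution keeps returning to at least $n$ different influence regions.

## VI. Application to Constrained Attitude Stabilization

In [1], the reduced and full attitude kinematics are brought to the form $\dot x=P(x)u$ on $\mathbb S^2$ and $\mathbb S^3$. The guarantees below hold for all gains and sufficiently small $\epsilon$, without the separation hypothesis.

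### A. Reduced attitude control

By Theorem 3, any two disjoint star-shaped zones of forbidden directions can be handled, and so can any four with acute viewing angles. By Theorem 4, five acute zones can prevent convergence from all but an arbitrarily small fraction of the initial directions.

### B. Full attitude control

A forbidden set of attitudes lifts to an antipodally symmetric subset of $\mathbb S^3$. Suppose that each zone lifts to a disjoint pair of constraints $\mathcal U_i,-\mathcal U_i$, with kernel points $g_i,-g_i$. With one zone, the target quaternion is AGAS by Theorem 3. With two disjoint zones whose viewing angles are acute, it is AGAS by Theorem 2, because $x_d,\pm g_1,\pm g_2$ do not span $\mathbb R^4$. The examples of Section V are not antipodally symmetric, so we make no optimality claim for this symmetric class.

## VII. Conclusion

We have determined, for every dimension and every bound on the viewing angles, how many disjoint star-shaped constraints are needed to defeat the law of [1]. The worst-case measure of the failure set is also determined, except when $n\ge3$, $\theta<\pi/2$ and $m\ge n$. In that range we show that it is positive but do not find its value. Another open question is whether convex constraints can defeat the law at the same thresholds when the designer chooses their kernel points.

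## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* If $x\in\mathcal A\cap\mathcal G(x_d,-g)$, then $x\ne-g$ and $x_d\in\mathcal G(g,x)\subset\mathcal A$, a contradiction. This proves Claim 1. If $x\in\mathcal A$ and $P_dx$ is a negative multiple of $P_dg$, then $\mathcal G(g,x)$ contains $x_d$ or $-x_d$. This proves Claim 2. In Claim 3, every $x\in\mathcal A$ satisfies $x^\top g>|x_d^\top g|$, so
$$(P_dx)^\top P_dg=x^\top g-(x^\top x_d)(x_d^\top g)>0.\qquad\blacksquare$$

*Lemma 2.* On $\mathcal U_i$ the vector field equals $-(k_1/\kappa)P(x)g_i$. The backward flow of this field moves points along geodesics toward $g_i$. It maps $\mathcal U_i$ into itself and, being a diffeomorphism, maps $\mathcal U_i^\circ$ into itself. By uniqueness, a solution that is in $\mathcal U_i^\circ$ at some time was there at all earlier times. $\blacksquare$

### B. Proof of Lemma 3

*Claim 1.* By (3), $y$ converges. Since $a+\sum_ib_i$ has a positive minimum, $\int_0^\infty\|y\|\,dt<\infty$. Hence the limit is $0$.

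*Claim 2.* The component of $y$ orthogonal to the span is constant and nonzero. By Claim 1, $A+\sum_iB_i\to\infty$. By linear independence, the vector $y(t)-x(0)$, which lies in the stated cone, has norm tending to infinity. Dividing by $\|y(t)\|$ gives the claim.

*Claim 3.* Let $\phi_t$ be the flow. The initial conditions in question lie in $\bigcup_{t\in\mathbb Q}\phi_{-t}(H\cap\mathbb S^n)$. Each $\phi_{-t}$ is Lipschitz and therefore preserves null sets. $\blacksquare$

### C. Proofs of Theorem 2 and Corollary 1

By compactness, there is $c>0$ such that $(P_dx)^\top P_dg_i\ge c\|P_dx\|>0$ on $D_i$ for each $i$. Put $z=P_dy$. By (3), $\dot z=-\sum_i\dot B_iP_dg_i$, and $\dot B_i=0$ outside $D_i$. Therefore
$$\frac{d}{dt}\|z\|\le-c\sum_i\dot B_i,$$
and all $B_i$ are bounded.

If $A\to\infty$, then (3) gives $x(t)\to x_d$. Otherwise $y\to0$ by Lemma 3. Subtracting the limit from (3) then gives
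$$y(t)=-\big(A(\infty)-A(t)\big)x_d+\sum_i\big(B_i(\infty)-B_i(t)\big)g_i. \tag{9}$$
This proves Claim 1.

For large $t$, only indices in $J$ contribute to (9), so $x(t)$ stays in $\operatorname{span}\{x_d,g_i:i\in J\}$. There are finitely many possible sets $J$. Claim 2 now follows from Claim 3 of Lemma 3.

For Corollary 1, note that the state follows a geodesic toward $x_d$ between influence regions. Consecutive visits to different regions thus follow arcs of the shadow graph. Hence $J$ lies in one strongly connected component, and Claim 2 applies. $\blacksquare$

### D. Proof of Theorem 3

By Lemma 1, for all small $\epsilon$ the regions $D_i$ are pairwise disjoint and
$$D_i\cap\mathcal G(x_d,-g_i)=\emptyset,\qquad\sum_i\theta(D_i,g_i)<2\pi. \tag{10}$$
When $m\le2$, the inequality holds because at most one constraint contains $-x_d$. Let $C_i=\mathbb S^n\cap\operatorname{span}\{x_d,g_i\}$ and
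$$E=\{-x_d\}\cup\bigcup_i(C_i\cap D_i).$$

**Fact 1.** On $\mathbb S^2$, consider a radial law with pairwise disjoint influence regions satisfying (10). Every solution that never meets $E$ converges to $x_d$.

*Proof.* Suppose first that, after some time, the solution meets at most one region $D_i$. If it does meet $D_i$ after that time, it does so outside $C_i$. By Claim 2 of Lemma 3, its $\omega$-limit set then lies in $\mathcal G(x_d,-g_i)$, which misses $D_i$. In either case the solution eventually avoids all influence regions, and it converges to $x_d$.

It remains to exclude visits to two different regions at arbitrarily large times. Use coordinates $(\varphi,\zeta)$ on $\mathbb S^2\setminus\{\pm x_d\}$, where $\varphi$ is the longitude about $x_d$ and $\zeta=x^\top x_d$. If $\varphi_i$ is the longitude of $g_i$, then (3) gives
$$\dot\varphi=\sum_i b_i(x)\frac{\|P_dg_i\|}{\|P_dx\|}\sin(\varphi-\varphi_i). \tag{11}$$
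Since the solution avoids $E$ and the regions are disjoint, $\dot\varphi=0$ only when all $b_i$ vanish. In that event $\dot\zeta>0$. Thus the velocity is nonzero and never points in the direction $(0,-1)$.

By (11), $\varphi$ can increase only on the intervals $[\varphi_i,\varphi_i+\theta(D_i,g_i)]$. It can decrease only on the intervals $[\varphi_i-\theta(D_i,g_i),\varphi_i]$.

The $\omega$-limit set is connected and meets two of the regions, so it contains a point $q\notin\bigcup_iD_i\cup\{\pm x_d\}$. Let $\Sigma$ be an arc of constant $\zeta$ centered at $q$ and disjoint from the regions. Choose its width in longitude less than $2\pi-\sum_i\theta(D_i,g_i)$.

The solution crosses $\Sigma$ infinitely often, always in the direction $(0,1)$. The piece between two consecutive crossings, closed up along $\Sigma$, is a simple closed piecewise $C^1$ curve $\Gamma$. Some open interval of longitudes cannot be traversed by $\Gamma$ in the positive direction, and some other cannot be traversed in the negative direction. Hence $\Gamma$ has winding number zero, and it lifts to a simple closed curve in the $(\varphi,\zeta)$-plane.

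The tangent of this curve never points in the direction $(0,-1)$. Its angle from $(0,1)$ can therefore be taken in $(-\pi,\pi)$. This angle is continuous on each smooth piece and jumps by the exterior angle $\pm\pi/2$ at each corner. The total turning is consequently zero. This contradicts Hopf's theorem [10] that a simple closed piecewise regular plane curve without cusps has total turning $\pm2\pi$. $\square$

*The case $n=2$.* A solution that meets $C_i\cap D_i$ stays in $C_i$ for a short time, by (3). If $-x_d$ lies in no region, it is an equilibrium. By Claim 3 of Lemma 3, almost every solution avoids $E$, and Fact 1 applies.

*The case $n\ge3$, $m\le2$.* Let $H$ be the span of $x_d$ and the kernel points. It has dimension $2$ or $3$, so almost every $x(0)$ lies outside $H$. Any great $2$-sphere containing $H\cap\mathbb S^n$ is invariant, and the restricted law satisfies (10).

If $\dim H=2$, the solution stays in the $2$-sphere spanned by $H$ and $x(0)$. It never meets $H$, which contains $E$. Fact 1 gives convergence.

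If $\dim H=3$, Lemma 3 puts the $\omega$-limit set in the triangle $T=\mathbb S^n\cap\operatorname{cone}(x_d,-g_1,-g_2)$. By independence, $-x_d\notin T$ and $T\cap C_i=\mathcal G(x_d,-g_i)$. Hence $T\cap E=\emptyset$ by (10). A solution starting in the $\omega$-limit set remains in it, and so converges to $x_d$ by Fact 1 on $H\cap\mathbb S^n$. Thus $x_d$ belongs to the $\omega$-limit set. Since $x_d$ is asymptotically stable, $x(t)\to x_d$. $\blacksquare$

### E. Proof of Lemma 4

Since $\eta\le1/15$, the following conditions are necessary for activity.

- **(R)** If $W_i$ is active, then $|\xi_{i+1}-1|\le\eta$, $\xi_i\ge-\eta$, and $\xi_j\ge\frac32-\eta$ for $j\ne i,i+1$.
- **(F)** If $W_{i,s,l}$ is active, then $\frac14<\xi_s<\frac12$, $\xi_j>1$ for all $j\ne s$, and $\xi_i-\xi_s\ge[i-s]-2\eta$.

An inactive wall stays inactive for a short time. To prove that certain walls remain inactive during a phase, it is therefore enough to check this at each time under the assumption that they have not acted earlier in the phase. A phase may last forever, in which case its bounds hold forever.

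Call $\xi$ *staggered at $s$* if $|\xi_{j+1}-\xi_j-1|\le2\eta$ for all $j\ne s-1$.

*Step 1: a reset.* Suppose that $\xi$ is staggered at $s$ and $\xi_s=\frac12$. Relabel cyclically so that $s=1$. Let $t_1$ be the first time at which $\xi_1=1$, and $t_2$ the first later time at which $\xi_k=\frac14$. We claim that only $W_k$ can be active up to $t_2$.

As long as no other wall has acted, $\xi_1,\dots,\xi_{k-1}$ increase at the common rate $\alpha$. Thus $\xi_1\ge\frac12$, and $\xi_j\ge\frac32-2\eta$ for $2\le j<k$. By (R) and (F), the only other candidates are $W_{k-1}$ and the walls $W_{i,k,l}$. Each of these requires both $\xi_1>1$ and $\xi_k>\frac14$.

Up to $t_1$ we have $\xi_1\le1$. At $t_1$ we have $\frac32\le\xi_j\le k$ for $2\le j<k$. Since the path avoids $W_k$, it follows that $\xi_k(t_1)<0$. Hence $\xi_k\le\frac14$ from $t_1$ to $t_2$, and the claim follows.

The difference $\xi_1-\xi_k$ is nondecreasing, starts negative, and exceeds $1$ at $t_1$. It increases only while $W_k$ is active, where it is at most $1+2\eta$. At $t_2$, the path is therefore staggered at $k$, with
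$$\xi_k=\tfrac14,\qquad 1<\xi_1-\xi_k\le1+2\eta. \tag{12}$$
The differences among $\xi_1,\dots,\xi_{k-1}$ are unchanged. Throughout this phase $\frac12\le\xi_1\le\frac54+2\eta$, and all coordinates lie in $[-1,k+1]$.

*Step 2: ring walls only.* If $\xi$ is staggered at $s$ and $\xi_s\in[\frac14,\frac12]$, the other coordinates are at least $\frac54-2\eta>1+\eta$. No ring wall is active, and the differences stay constant until $\xi_s=\frac12$. Alternating this phase with Step 1 proves Claim 1. Phases cannot accumulate in finite time, because each reset increases $\int\alpha$ by at least $\frac12$.

*Step 3: the funnel.* Now include all the walls, and put $q_j=\xi_j-\xi_s$. Suppose that
$$\xi_s=\tfrac14,\qquad [j-s]-2\eta\le q_j\le M\quad(j\ne s). \tag{13}$$
While $\xi_s\in[\frac14,\frac12]$ and these lower bounds hold, no ring wall is active. By (F), every active funnel wall has second index $s$. Thus $\beta_s=0$ and each $q_j$ is nonincreasing. The last inequality in (F) shows that the lower bounds persist.

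When $\xi_s$ reaches $\lambda_{i,s,l}$, all $q_j$ are at least $1-2\eta\ge\frac34$. If they are also at most $l+k$, avoidance of the wall forces
$$q_i<\max\{l,[i-s]\}\le l-1+k.$$
The required upper bound holds for $l=M$, and the levels are met in decreasing order of $l$. Downward induction shows that, when $\xi_s=\frac12$,
$$[j-s]-2\eta\le q_j\le[j-s]\quad(j\ne s).$$
The path is now staggered at $s$, and Step 1 applies. By (12), the reset ends in a state satisfying (13) with $s-1$ in place of $s$. The two phases repeat, and all coordinates stay in $[-1,M+1]$.

*Step 4: entry.* Under the initial condition of Claim 2, no wall is active until $\xi_s=\frac14$. Indeed, (F) requires all coordinates to exceed $\frac14$. Condition (R) requires $\xi_s\ge-\eta$, and then the other coordinates exceed $k-\eta$, so no coordinate is within $\eta$ of $1$. The path thus moves parallel to $(1,\dots,1)$ until (13) holds. This proves Claim 2. $\blacksquare$

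### F. Proof of Lemma 5

*Claim 1.* A point of $K_i\setminus\{g_i\}$ is the normalization of $x+t\hat g_i$ with $x\in X_i$ and $t\ge0$. Adding $t\hat g_i$ lowers $p_i$ by $t$ and fixes $v$ and the other $p_j$. Hence $\sigma p_j>0$ for all $j\ne i$, including $j=0$.

As $t$ grows, $\xi_i$ increases to $+\infty$. For $\sigma=-1$ the point stays in $\Omega_-$. For $\sigma=+1$ it leaves $\Omega_+$ for good when $p_i$ reaches $0$. In both cases,
$$K_i\cap\Omega_\sigma=\{x\in\Omega_\sigma:\ \xi\text{ lies on a wall of type }i,\ \|v/p_0\|\le V\}. \tag{14}$$

The points $\pm g_j$ have $p_0=0$, so the only one of them in $K_i$ is $g_i$. In particular, $K_i$ is star-shaped about $g_i$. A common point of $K_i$ and $K_j$, $i\ne j$, would lie in $\Omega_\sigma$, and hence on two different walls. Thus the $K_i$ are disjoint.

On $\mathcal G(g_1,x_d)\cup\{-x_d\}$, the coordinates $p_2,\dots,p_k$ vanish. Since $k\ge3$, this set misses every $K_i\setminus\{g_i\}$. It also misses $g_2,\dots,g_k$, by independence. The sets therefore form a skeleton.

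*Claim 2.* Let $\mathcal O\subset\mathcal I$ be compact. No wall is active on $\mathcal I$ (Steps 2 and 4 of Appendix E), so $\mathcal O$ misses the starred sets. Choose $\Lambda$ so that the bound in Lemma 4 is at most $\Lambda-1$ for all initial conditions in $\mathcal O$. The set
$$Q=\{x\in\Omega_\sigma:\|\xi\|_\infty\le\Lambda,\ \|v/p_0\|\le V\}$$
is compact and does not contain $x_d$.

By (14) and compactness, for small $r$ a wall of type $i$ is active at every point of $Q\cap\mathcal B_r(K_i^*)$. For small $r$, the $r$-neighborhoods of any additional sets also miss $Q$.

Take a radial law with $D_i\subset\mathcal B_r(K_i^*)$, and a solution from $\mathcal O$ that avoids the $K_i$. Evaluate (6) on its lift. On a neighborhood of $Q$, (3) gives
$$\dot v=0,\qquad\dot p_0=\rho a,\qquad\dot p_j=\rho b_j\|P_dg_j\|.$$
Thus $\|v/p_0\|$ is nonincreasing, and (5) holds with
$$\alpha=\frac{\dot p_0}{h|p_0|},\qquad\beta_j=\frac{\dot p_j}{h|p_j|}.$$
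While the solution is in $Q$, the path $\xi(t)$ is compatible, so $\|\xi(t)\|_\infty\le\Lambda-1$. The solution therefore never leaves $Q$. $\blacksquare$

### G. Proof of Lemma 6

Let $r$ be as in the definition of trapping.

*Claim 1.* For small $\delta>0$, start with the union of the geodesics $\mathcal G(g_i,x)$, $x\in\mathcal B_\delta(K_i)$. This set is star-shaped about $g_i$ and contains $K_i$ in its interior. Since $-g_i\notin K_i$, it tends to $K_i$ in the Hausdorff metric as $\delta\to0$.

Choose two of its maximal geodesic arcs issuing from $g_i$, on different great circles that avoid $x_d$, and prolong each by $\delta$. For $i=1$, also add the part of $\mathcal G(g_1,x_d)$ at angular distance at least $\delta$ from $x_d$. Call the resulting sets $\mathcal U_i$.

Near the tip of a prolonged arc, $\mathcal U_i$ coincides with that arc. Every kernel point must therefore lie on both chosen great circles, and so equals $g_i$.

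The arc added toward $x_d$ has viewing angle $0$. For small $\delta$, the sets $\mathcal U_i$ are thus disjoint, avoid $\mathcal O$ and $x_d$, have $\theta_i<\theta$, and satisfy $\mathcal B_\delta(\mathcal U_i)\subset\mathcal B_r(K_i^*)$.

Since $\mathcal U_1$ comes within $\delta$ of $x_d$, every admissible $\epsilon$ satisfies $\mathcal D_\epsilon(\mathcal U_i)\subset\mathcal B_\delta(\mathcal U_i)$. Solutions that stay in $\mathcal M_0$ avoid $K_i\subset\mathcal U_i^\circ$. Hence $\mathcal O\subset\mathcal F$.

*Claim 2.* Project an open hemisphere containing $K_i$ centrally onto its tangent plane. Let $\mathcal U_i$ correspond to a small closed Euclidean neighborhood of the image of $K_i$. This set is convex and contains $K_i$ in its interior. If the neighborhoods and $\epsilon$ are small enough, the $\mathcal U_i$ form a configuration avoiding $\mathcal O$, with $\theta_i<\theta$ and $\mathcal D_\epsilon(\mathcal U_i)\subset\mathcal B_r(K_i)$. Lemma 2 completes the proof. $\blacksquare$

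### H. Proof of Theorem 4

By Lemmas 2 and 6, it suffices to find skeletons with viewing angles below $\theta$ that trap sets of the required measure.

For the sets (8), the viewing angle need only be checked on $X_i$. Indeed, $P_d(x+t\hat g_i)=P_dx+te_i$, and the angle of this vector with $e_i$ does not increase with $t$.

**Case 1.** Take a closed convex cap $\mathcal C$ avoiding $\pm x_d$, so small that any two of its points subtend an angle less than $\theta$ at $x_d$. Choose $g_1,\dots,g_n\in\mathcal C^\circ$ such that $x_d,g_1,\dots,g_n$ are independent. Use the ring walls with $k=n$, $\sigma=-1$, $R=0$ and $h=V=1$.

On $X_i$ we have $p_j/p_0\ge e^L$ for $j\ge1$. As $L\to\infty$, the sets $X_i$ therefore approach $\mathbb S^n\cap\operatorname{cone}(g_1,\dots,g_n)\subset\mathcal C^\circ$. For large $L$ we obtain $K_i\subset\mathcal C^\circ$. The set $\mathcal I$ is nonempty and open, so Lemma 5 gives a trapped set of positive measure.

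**Preparation for Cases 2–4.** Use all the walls, with $L=V=1/h$ and $M=\lceil h^{-2}\rceil$. The parameter $h$ is chosen last.

For almost every $x\in\Omega_\sigma$, the numbers $\ell_j=-\sigma\log(p_j/p_0)$ are distinct. Let $\ell_s$ be the smallest. For all small $h$ we have $\ell_s<1/h$, $\|v/p_0\|<1/h$, and $kh<\ell_j-\ell_s<1/h$ for $j\ne s$. These inequalities imply $x\in\mathcal I$. Hence
$$\mu(\mathcal I)\to\mu(\Omega_\sigma)\quad\text{as }h\to0. \tag{15}$$
Compact subsets of $\mathcal I$ approximate its measure.

Suppose that $\sigma=-1$ and $e_i^\top e_j\ge-c$ for $i\ne j$, where $0\le c<1/(n-1)$. On $X_i$, we have $P_dx=\sum_{j\ge1}|p_j|e_j$, and (4) gives $|p_j|\le e^{nh}|p_i|$ for $j\ge1$. For small $h$, it follows that
$$e_i^\top P_dx\ge|p_i|\big(1-c(n-1)e^{nh}\big)>0. \tag{16}$$
The viewing angles are then acute.

We choose unit vectors $e_j\perp x_d$ and put $g_j=\cos\psi\,x_d+\sin\psi\,e_j$, with $0<\psi<\pi/2$. If $k=n$ and $x=\zeta x_d+\sum_jq_je_j$, then $c_j=-q_j$ and $c_0=\zeta-\cot\psi\sum_jq_j$. Consequently, as $\psi\to0$,
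$$\Omega_-\ \text{ increases to }\ \Big\{x:P_dx=\sum_jq_je_j\text{ with all }q_j>0\Big\}. \tag{17}$$

Finally, let $f_1,\dots,f_k$ be the unit vertices of a centered regular simplex in a $(k-1)$-dimensional subspace of $x_d^\perp$. Let $\nu\perp x_d$ be a unit vector orthogonal to that subspace. For $0<\tau<\pi/2$, the vectors
$$e_j=\cos\tau\,f_j+\sin\tau\,\nu \tag{18}$$
are independent and satisfy $e_i^\top e_j>-1/(k-1)$.

**Case 2.** Take $k=n$, $\sigma=-1$ and the vectors (18). Any vector in $x_d^\perp$ can be written as $\sum_jw_jf_j+w\nu$ with $\sum_jw_j=0$. Its coefficients in the basis $(e_j)$ are
$$\frac{w_j}{\cos\tau}+\frac{w}{n\sin\tau}.$$
If $w>0$, they are all positive for small $\tau$. The measure of the limit set in (17) thus tends to $1/2$ as $\tau\to0$. Choose $\tau$, then $\psi$, then $h$ small, and apply (15), (16) and Lemma 5.

**Case 3.** Let $e_1,\dots,e_{n+1}$ be the unit vertices of a centered regular simplex in $x_d^\perp$. Their inner products equal $-1/n$, so (16) applies to any $n$ of them. The $n+1$ open cones generated by these $n$-element subsets are disjoint and cover almost all of $x_d^\perp$.

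Perform the construction with $\sigma=-1$ for each subset, and unite the pieces that have the same kernel point. Apart from the kernel points, each construction lies in its own region $\Omega_-$. These regions are pairwise disjoint and miss $\mathcal G(g_1,x_d)$. We obtain a skeleton of $n+1$ sets with acute viewing angles.

By Claim 2 of Lemma 5, it traps compact subsets of all $n+1$ sets $\mathcal I$, and hence their union. By (15) and (17), the measure of this union can be made larger than $1-\gamma$.

**Case 4.** Take $k=3$, $\sigma=+1$ and the vectors (18) with $\tau<\theta-\pi/2$. Let $x\in X_i$, and put
$$z=P_dx=-\sum_{j=1}^3c_je_j+v.$$
Since $(c_1,c_2,c_3,v)$ depends linearly on $z$, we have $p_j\le C\|z\|$ for $j=1,2,3$, where $C$ depends only on $\tau$ and $R$. By (4),
$$c_i-c_j=p_i-p_j\le(e^{3h}-1)p_j\le C(e^{3h}-1)\|z\|.$$
Also $f_i^\top z=-\frac12\cos\tau\sum_{j\ne i}(c_i-c_j)$, with $j$ ranging over $\{1,2,3\}$. Therefore
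$$e_i^\top z\ge-\big(C(e^{3h}-1)+\sin\tau\big)\|z\|.$$
Since $\cos\theta<-\sin\tau$, the viewing angles are below $\theta$ for small $h$.

If $n\ge4$, then $v\ne0$ almost everywhere, so $\mu(\Omega_+)\to1$ as $R\to\infty$. Choose $R$ large, then $h$ small, and apply (15) and Lemma 5.

If $n=3$, then $\Omega_+=-\Omega_-$. As in Case 2, both regions have measure close to $1/2$ for suitable small $\tau$ and $\psi$. Perform the construction for both signs, and unite the pieces with the same kernel point. The pieces with $\sigma=-1$ have acute viewing angles by (16). Apart from the kernel points, the two constructions lie in the opposite hemispheres $p_0>0$ and $p_0<0$. They thus form a skeleton of three sets, and Claim 2 of Lemma 5 applies in both regions.

**Case 5.** Here $m\ge3$. Project the hemisphere centered at $x_d$ centrally onto its tangent plane. Geodesics become segments, and $x_d$ becomes the origin. Take a small regular $m$-gon centered there, with vertices $\mathsf v_1,\dots,\mathsf v_m$ in order of increasing longitude. For small $\varrho>0$, put
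$$\mathsf t_j=\mathsf v_{j+1}+\varrho(\mathsf v_{j+1}-\mathsf v_j).$$
The segment $[0,\mathsf t_j]$ crosses the edge $[\mathsf v_{j+1},\mathsf v_{j+2}]$ at an interior point $\mathsf w_{j+1}$. Choose $g_j$ strictly between $\mathsf v_j$ and $\mathsf w_j$, and let $K_j=[g_j,\mathsf t_j]$.

The lines of $K_j$ and $K_{j+1}$ meet only at $\mathsf v_{j+1}\notin K_{j+1}$. Nonadjacent segments are disjoint for small $\varrho$, and $[0,g_1)$ lies in the interior of the polygon. The $K_j$ therefore form a skeleton. Its viewing angles tend to $2\pi/m<\theta$ as $\varrho\to0$.

The closed polygonal line $\mathsf w_1,\mathsf t_1,\mathsf w_2,\mathsf t_2,\dots,\mathsf w_m,\mathsf t_m$ bounds an open region $Z$ containing the target. Its boundary consists of parts of the $K_j$ and of the radial *gates* $[\mathsf t_j,\mathsf w_{j+1}]$. Near an interior point of a gate, $Z$ lies on the side of smaller longitude.

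For small $\varrho$, the $j$th gate meets $K_i^*$ only for $i=j,j+1$. Its longitude exceeds those of $g_j$ and $g_{j+1}$ by angles in $(0,\pi)$. By (11), if $r$ is small and $D_i\subset\mathcal B_r(K_i^*)$, then $\dot\varphi\ge0$ near every gate. A solution that avoids the $K_j$ thus cannot enter $Z$.

The skeleton therefore traps the complement of any small open cap about $x_d$ containing the construction. The polygon can be taken arbitrarily small, so this complement can have measure greater than $1-\gamma$. $\blacksquare$

### I. Proof of Theorem 5

With only the ring walls and $R=0$, the set $X_i$ is the product of a box and a ball in the affine coordinates $(p_j/p_0,v/p_0)$. It generates, together with $g_i$, a closed convex cone. This cone contains no line, since $\sigma p_0>0$ on it except along the ray of $g_i$. Hence $K_i$ is convex.

In Case 1, use the skeleton of Appendix H, with $\mathcal C$ inside the prescribed open set. In Case 4, use the ring walls with $k=3$, $\sigma=+1$, $R=0$, $V=1$ and the vectors (18). The angle estimate of Appendix H used only (4), so it still holds for small $h$. The set $\mathcal I$ is nonempty and open. In Case 5, the skeleton consists of segments. In each case, Claim 2 of Lemma 6 gives the result. $\blacksquare$

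### J. Proof of Theorem 1

If all $\theta_i<\pi/2$, then Theorem 2 applies for all small $\epsilon$. For $m\le n-1$, the polytope $\Pi$ lies in a proper subspace, so $\mu(\mathcal F)=0$. For $m=n$, it is generated by $n+1$ vectors in $\mathbb R^{n+1}$ and thus lies in a closed hemisphere, so $\mu(\mathcal F)\le1/2$.

The zero values in Claims 2 and 3 follow from Theorem 3, since $m\theta\le2\pi$ implies $\sum_i\theta_i<2\pi$. All the lower bounds follow from Theorem 4 and the monotonicity of $\Phi$ in $m$. $\blacksquare$
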